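\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\eps}{\epsilon}
\newcommand{\ba}{{\bm a}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\Est}{\texttt{Estimate}}
\newcommand{\Cmp}{\texttt{Compare}}

\title{The Price of Decentralization for Arbitrary Reward Classes}
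\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team whose members see neither each other's actions nor each other's rewards must still agree, round after round, on which joint arm to try next. We study what this costs when the mean rewards lie in an \emph{arbitrary} known class. Suppose that $M$ players have $A$ actions each, that the class has metric entropy $d$, and that a centralized learner identifies the top-$K$ joint arms in $T$ rounds. We show that players who share only a random seed can do so in $\tO(T\min\{\sqrt T,\,d,\,M\log A\})$ rounds. Some classes force $\tOm(T\min\{\sqrt T,\,d,\,\sqrt{\log A}\})$ rounds, already for two players. Whatever the structure, the price of decentralization is therefore at most logarithmic in the number of joint arms. It is not a constant, however: over all classes, the worst-case team complexity is $\widetilde\Theta(T^{3/2})$. Against a learner that pools all $M$ reward streams, both bounds are multiplied by $M$. For regret, a centralized exponent $\alpha\ge1/2$ becomes exactly $(1+2\alpha)/3$ in the worst case, so $\sqrt T$ can degrade to $T^{2/3}$ and no further. The standard regret bound in terms of the decision--estimation coefficient survives up to logarithmic factors for every class.
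\end{abstract}

\section{Introduction}

Finding the best arms of a multi-armed bandit is a classical problem, studied both with a fixed confidence \cite{evendar} and with a fixed budget \cite{audibert,bubeck}. Its efficient algorithms are adaptive. Structure in the rewards can make adaptivity still more valuable, because a few observations may then direct the learner to a small part of a very large action space.

Adaptivity is difficult for a team. In the model of Chang, Jafarnia-Jahromi and Jain \cite{cjj}, each of $M$ players chooses one component of a joint arm. Under full asymmetry, called Problem~C, a player receives its own noisy reward and sees nothing else. Two players with slightly different estimates may aim at different joint arms. The team then plays an arm that neither intended, and nobody is told.

Xu, Nguyen and Chang \cite{xnc} call the resulting loss the \emph{price of decentralization}. For unstructured top-$K$ identification they put it at a factor of four, using a round-robin schedule. They ask whether an adaptive schedule can do better in Problem~C, and they list structured rewards, such as low-rank tensors, as future work. Other papers on Problem~C treat one reward model at a time \cite{cjj,pzc,feng}. Behind all of them lies one question: can a team always do what a centralized learner does, and at what cost? We know of no earlier general reduction, and of no earlier lower bound showing that the cost must grow. Appendix~\ref{sec:related} discusses prior work and the origin of our tools.

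\paragraph{Our Contributions.}
We answer this question for every reward class. If a centralized learner needs $T$ rounds on a class of metric entropy $d$, the worst-case factor lost by the team lies between
\[
\tOm\bigl(\min\{\sqrt T,\ d,\ \sqrt{\log A}\}\bigr)
\qquad\text{and}\qquad
\tO\bigl(\min\{\sqrt T,\ d,\ M\log A\}\bigr).
\]
The upper bound (Theorem~\ref{thm:unified}) applies to any centralized algorithm. It holds in both identification objectives, and with a fixed confidence it holds instance by instance. The lower bound (Theorem~\ref{thm:lower}) shows that the dependence on $T$ and $d$ is optimal, and that a power of $\log A$ is necessary. Section~\ref{sec:regret} determines the worst-case price for regret. It also shows that the general upper bound of Foster et al.\ \cite{foster} carries no price beyond logarithms.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Multi-player joint-action bandits.}
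There are $M\ge2$ players with $A\ge2$ actions each. The set of joint arms is $\cA=[A]^M$, its size is $N=A^M$, and $\ba[i]$ is player $i$'s component of $\ba$. An \emph{instance} is a vector of means $\mu\in[-1,1]^{\cA}$, and $\Delta_\ba=\max_{\bm b}\mu_{\bm b}-\mu_\ba$. In statements about identification, the set $S^\star(\mu)$ of the $K$ best arms is assumed to be unique.

\paragraph{Reward classes and complexity.}
The instance belongs to a known class $\cF\subseteq[-1,1]^{\cA}$, about which we assume nothing else. Let $\mathcal N_T\subseteq[-1,1]^\cA$ be a smallest sup-norm net of $\cF$ of radius $10^{-3}/\sqrt{MT}$, and put
\[
d_T:=1+\log_2|\mathcal N_T|,\qquad \Lambda_T:=\min\{\sqrt T,\ d_T,\ \log N\}.
\]
Always $d_T\le1+\log_2|\cF|$. If $\cF$ lies in a linear space of dimension $q$, then $d_T=O(q\log(MT))$.

\paragraph{Notation.}
Horizons are at least $2$. The symbols $\tO,\tOm,\widetilde\Theta$ hide absolute constants and a fixed power of $\log(MT)$. They hide no dependence on $A$, $K$ or $\cF$. The letter $C$ denotes a sufficiently large absolute constant.

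\paragraph{Concentration.}
We use the following maximal inequality (see \cite[Chapter~9]{ls}).

\begin{lemma}\label{lem:max}
For independent standard Gaussians $\eta_1,\dots,\eta_L$ and $x>0$,
$\PP\bigl(\max_{s\le L}|\eta_1+\dots+\eta_s|\ge x\bigr)\le2e^{-x^2/(2L)}$.
\end{lemma}

\section{Problem Setting}
\label{sec:setting}

\paragraph{Reward model.}
When the team plays $\ba_t$, player $i$ receives $r^i_t=\mu_{\ba_t}+\eta^i_t$. The noise is standard Gaussian and independent across rounds.

\paragraph{Information asymmetry models.}
We keep the names used in \cite{xnc}. In \textbf{Problem A} the noise is common to all players and actions are hidden. In \textbf{Problem B} the noise is independent across players and actions are visible. In \textbf{Problem C}, our subject, the noise is independent and actions are hidden. As in \cite{pzc}, the players may agree in advance on a strategy and a random seed. Variables drawn from the seed are called \emph{public}. In a Problem~C \emph{protocol}, each action of a player is a function of the seed and of that player's own past rewards.

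\paragraph{Learning objectives.}
With a \emph{fixed budget}, every player outputs a set at a given deadline, and the team errs if any output differs from $S^\star$. With a \emph{fixed confidence} $\delta$, player $i$ commits to a set at a time $\tau_i$, and the cost is $\tau=\max_i\tau_i$. A protocol is $\delta$-correct if the probability of a wrong commitment is at most $\delta$ on every $\mu\in\cF$. Following \cite{xnc}, a committed player continues to run the protocol. The \emph{regret} of a set of rounds is the sum of $\Delta_{\ba_t}$ over those rounds.

\paragraph{Centralized baseline.}
For $1\le m\le M$, an \emph{$m$-stream learner} chooses a joint arm $\bx_t$ in each round and observes a sample of $N(\mu_{\bx_t},1/m)$. The case $m=1$ is equivalent to Problem~A. The case $m=M$ is the oracle that pools all the players' rewards. The \emph{transcript} of a learner consists of its random seed, its arms and its observations.

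\section{Problem C: Agreement through Rewards}
\label{sec:compare}

The team first needs a way to agree exactly on an approximate number. Suppose that each player estimates $\mu_\bx-\mu_\by$ and rounds the estimate to a multiple of $\eps$. The results can differ only if the true difference is near a rounding boundary, and then its size is at least about $\eps/2$. So whenever a disagreement is possible, the two arms are far enough apart to be used for settling it.

The players settle it by voting on the parity of the rounded value. Each plays its component of $\bx$ to vote $1$ and of $\by$ to vote $0$. A split vote produces a mixture of the two arms, whose mean is arbitrary. But it is the \emph{same} mean for every player, so comparing it with a public random threshold is likely to make the next vote unanimous. All proofs are deferred to Appendix~\ref{apx:proofs}.

\begin{algorithm}[H]
\caption{$\Cmp(\bx,\by,\eps)$, as run by player $i$}
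\label{alg:compare}
\begin{algorithmic}[1]
\Require $\bx[i]$, $\by[i]$, accuracy $\eps\in(0,2]$, failure probability $\beta\le1/2$, optionally a number $z^i$
\State $r\gets\lceil\log_2(2/\beta)\rceil$; a block has $L=\lceil2\cdot10^4\eps^{-2}\log(4M(r+2)/\beta)\rceil$ rounds
\State Play $\by[i]$ for a block, then $\bx[i]$ for a block; call the average rewards $u^i$ and $v^i$
\State Unless $z^i$ was supplied, $z^i\gets(v^i-u^i)/\eps$
\State $b^i\gets\lfloor z^i+1/2\rfloor\bmod2$
\For{$s=1$ to $r$}
 \State For one block, play $\bx[i]$ if $b^i=1$ and $\by[i]$ otherwise, subject to the guard in line 7
 \State If this block's running sum of $\min\{u^i,v^i\}-r^i_t$ exceeds $\eps L$, finish the block with $\by[i]$
 \State Let $\bar r^i$ be the block average; draw a public $U_s\sim\mathrm{Unif}[0.1\eps,0.4\eps]$
 \State $b^i\gets\mathbf 1\{|\bar r^i-u^i|>U_s\}$
\EndFor
\State \Return the integer of parity $b^i$ nearest to $z^i$
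\end{algorithmic}
\end{algorithm}

\begin{lemma}[Agreement]\label{lem:compare}
Algorithm~\ref{alg:compare} lasts $(r+2)L=O(\eps^{-2}\log^2(M/\beta))$ rounds. Each of the following holds with probability at least $1-\beta$.
\begin{enumerate}
\item[(i)] If no numbers are supplied, all players return the same $k$, and $|\eps k-(\mu_\bx-\mu_\by)|\le\eps$. The regret of the call is at most $4\max\{\Delta_\bx,\Delta_\by\}$ times its duration.
\item[(ii)] If the supplied $z^i$ all lie within $0.02$ of some $z$, and $|\mu_\bx-\mu_\by|\ge\eps/2$, then all players return the same $k$, and $|k-z|\le1$.
\end{enumerate}
\end{lemma}

\paragraph{From differences to values.}
Fix a reference arm $\by$ and a finest accuracy $\eps_*\le1$. The team plays $\by$ for $O(\eps_*^{-2}\log M)$ rounds, so that with probability $0.995$ all averages lie within $\eps_*/2000$ of $\mu_\by$. Each player rounds its average to a grid of spacing $\eps_*/2$ with a public uniform shift. A rounding boundary falls within $\eps_*/2000$ of $\mu_\by$ with probability $0.002$. Hence, with probability at least $0.99$, all players hold the same \emph{anchor} $c$, and $|c-\mu_\by|\le\eps_*/2$. For $\eps_*\le\eps\le1$ we define
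\[
\Est(\bx,\eps):=c+\tfrac\eps2\,\Cmp(\bx,\by,\eps/2).
\]
A successful call gives every player the same number, within $\eps$ of $\mu_\bx$.

\paragraph{Ideal runs.}
In the \emph{ideal run} of a protocol we condition on a good anchor, and we replace the result of each failed call by the exact value $\mu_\bx$ for all players. We take $\beta$ to be $0.01$ divided by a bound on the number of calls. The real and ideal runs can then be coupled so that, with probability at least $0.98$, they coincide and no call fails.

\section{Problem C: Simulating a Centralized Learner}
\label{sec:simulate}

Let every player run a copy of an $m$-stream learner $\cB$ from the public seed. When $\cB$ asks for an arm $\bx$, the team must produce a common observation with nearly the law $N(\mu_\bx,1/m)$. Over $T$ steps the tolerable bias is of order $1/\sqrt{mT}$. Estimating every queried mean to that accuracy would cost about $mT^2$ rounds. We give two ways to make accurate estimates rare.

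The first starts from a coarse estimate and occasionally adds a magnified fine correction. Write $\varphi_v$ for the density of $N(v,1/m)$.

\begin{algorithm}[H]
\caption{\texttt{Multilevel}: answering one query $\bx$}
\label{alg:multi}
\begin{algorithmic}[1]
\Require $\kappa=1/(100\sqrt{\log(3T)})$, $J=\lceil\frac12\log_2T\rceil$, $\eps_j=\kappa2^{-j}/\sqrt m$, an anchor with $\eps_*=\eps_J$
\State $v\gets\Est(\bx,\eps_0)$; $q\gets\varphi_v$
\State Publicly pick level $j\in[J]$ with probability $2^{-j}$, and no level with the remaining probability
\If{level $j$ was picked}
 \State $v'\gets\Est(\bx,\eps_j)$; $v''\gets\Est(\bx,\eps_{j-1})$; $q\gets\varphi_v+2^j(\varphi_{v'}-\varphi_{v''})$
\EndIf
\State Give $\cB$ a public sample from the density proportional to $\max\{q,0\}$
\end{algorithmic}
\end{algorithm}

The second keeps a common set $V$ of candidate instances, initially $\mathcal N_T$, and spot-checks their median prediction. To \emph{prune at level $j$} means to compute $v=\Est(\bx,\eps_j)$ and delete every $\nu\in V$ with $|\nu_\bx-v|>2\eps_j$.

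\begin{algorithm}[H]
\caption{\texttt{Halving}: answering one query $\bx$ (used when $d_T\le\sqrt T$)}
\label{alg:halving}
\begin{algorithmic}[1]
\Require $\eps_j=10^{-3}2^{-j}/\sqrt{md_T}$, the largest $J$ with $\eps_J\ge10^{-3}/\sqrt{mT}$, an anchor with $\eps_*=\eps_J$
\State Prune at level $0$
\State Let $\widehat\mu_\bx$ be a median of $(\nu_\bx)_{\nu\in V}$; give $\cB$ a public sample from $\varphi_{\widehat\mu_\bx}$
\State Publicly pick level $j\in[J]$ with probability $4^{-j}$; if a level was picked, prune at that level
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Problem C, Simulation]\label{thm:sim}
For every $m$-stream learner $\cB$ with horizon $T$, there is a protocol of fixed duration $\tO(mT\min\{\sqrt T,d_T\})$ with the following property. For every $\mu\in\cF$, it can be coupled with a run of $\cB$ on $\mu$ so that, with probability at least $0.95$, every player outputs the transcript of that run.
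\end{theorem}

\paragraph{Discussion.}
An estimate at level $j$ costs $4^j$ times as much as one at level $0$. \texttt{Multilevel} uses it with probability $2^{-j}$, so the finest level dominates and contributes the factor $\sqrt T$. \texttt{Halving} uses it with probability $4^{-j}$, so all levels cost the same on average. In exchange, its coarsest level must be accurate enough to absorb $d_T$ mistakes.

\section{Problem C: A Price Logarithmic in the Number of Arms}
\label{sec:logN}

If we ask only for the learner's \emph{output}, the price can be much smaller. Suppose that all relevant means lie within $\gamma$ of the anchor, and that the team knows two arms about $\gamma$ apart. In $\tO(\gamma^{-2})$ rounds it can then toss a common coin whose bias is proportional to $(\mu_\ba-c)/\gamma$. In the same time, the centralized learner could have taken faint samples of $\gamma^{-2}$ different arms. The next lemma shows that this freedom is worth only a logarithmic factor.

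Let each instance $\mu$ determine a vector $f\in[-\frac12,\frac12]^\cA$. A \emph{coin query} at $\ba$ returns an independent sign with mean $f_\ba$. A \emph{Gaussian query of precision $s$} returns a sample of $N(f_\ba,1/s)$.

\begin{lemma}[Coins replace Gaussian queries]\label{lem:coin}
Let $\mathcal G$ be any set of instances, $\xi\in(0,1)$ and $\Gamma\ge3$. Let the payoff of an output $w$ on $\mu$ have one of two forms:
\begin{enumerate}
\item[(a)] $-\|w-P_\mu\|_2^2$, where $w$ and $P_\mu$ are probability vectors on a fixed finite set;
\item[(b)] $\log\sum_\ba w_\ba\, g_\mu(\ba)$, where $w$ is a probability vector on $\cA$ and $1\le g_\mu\le\Gamma$.
\end{enumerate}
Suppose that a learner making $T$ Gaussian queries of precision $s$ has expected payoff at least $v$ on every $\mu\in\mathcal G$. Then some learner making at most $900\,\xi^{-2}Ts\log(N\Gamma)\log\Gamma$ coin queries has expected payoff at least $v-\xi$ on every $\mu\in\mathcal G$.
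\end{lemma}

The team does not know $\gamma$, and finding two well-separated arms may be as hard as the original task. It therefore climbs through the scales. At each scale, a \emph{search learner} obtained from (b) proposes arms that may lie farther from the anchor. If none is found, an \emph{estimation learner} obtained from (a) finishes the job. Appendix~\ref{apx:logN} defines these learners and the parameters $J$ and $\Gamma$, and implements their coin queries. A \emph{test of $\ba$ at level $\gamma'$} is said to fire if $|\Est(\ba,\gamma'/4)-c|\ge3\gamma'/4$.

\begin{algorithm}[H]
\caption{\texttt{Climb}}
\label{alg:climb}
\begin{algorithmic}[1]
\Require an anchor with $\eps_*=2^{1-J}$
\For{$\gamma=2^{3-J},\dots,2,4$}
 \For{$\lceil CJ\log\Gamma\rceil$ repetitions}
  \State Run the search learner for scale $\gamma$, obtaining a distribution $w$ on $\cA$
  \State For $\gamma'=\gamma,2\gamma,\dots,4$, test $\lceil CJmT\gamma'^2\rceil$ public samples from $w$ at level $\gamma'$
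 \EndFor
 \State Run the estimation learner for scale $\gamma$ and \Return its output
\EndFor
\Statex Each coin query is preceded by a test of its arm at level $\gamma$. As soon as any test fires, the team stores the tested arm as $\bx$ and moves on to the next $\gamma$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Problem C, Logarithmic Price]\label{thm:logN}
Let $\cB$ be an $m$-stream learner with horizon $T\ge\log N$ and finitely many outputs. Algorithm~\ref{alg:climb} can be run for a fixed duration $\tO(mT\log N)$ so that, on every instance, with probability at least $0.9$ all players output a vector within $0.1$ of the output law of $\cB$ in sup norm.
\end{theorem}

\section{Unified Analysis and Optimality}
\label{sec:optimality}

We now combine the three protocols, prove a lower bound, and compare the two.

\subsection{A unified guarantee}

\begin{theorem}[Unified guarantee]\label{thm:unified}
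Let $\cB$ be an $m$-stream learner that returns a wrong set with probability at most $1/4$ on every $\mu\in\cF$.
\begin{enumerate}
\item[(i)] \emph{Fixed budget.} If $\cB$ always returns a set within $T$ rounds, there is $W=\tO(mT\Lambda_T)$ such that, for every budget $n$, some Problem~C protocol errs with probability at most $\exp(-\lfloor n/W\rfloor/4)$ on every $\mu\in\cF$.
\item[(ii)] \emph{Fixed confidence.} For every $\delta\le1/2$ there is a $\delta$-correct Problem~C protocol with the following property. On every $\mu\in\cF$, and for every $T$ that bounds the expected stopping time of $\cB$ on $\mu$,
\[
\E_\mu[\tau]=\tO\bigl(mT\Lambda_{20T}\log(1/\delta)\bigr).
\]
The protocol does not need to know $T$.
\end{enumerate}
\end{theorem}

\subsection{Information-theoretic lower bounds}
\label{sec:lower}

A change of measure alone only counts samples, and the team has as many samples as the centralized learner. We instead use a class in which the difficulty is agreement. It adapts the approximate-indexing function of Ben-David and Blais \cite{bdb}, which builds on \cite{glss}.

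An action is a \emph{probe} $j\in[D]$, a \emph{key} $(x,l)\in\{\pm1\}^D\times[b]$, or a \emph{label} $(z,\iota)\in\{\pm1\}^b\times[K]$. An instance is indexed by $\theta\in\{\pm1\}^D$ and $z\in\{\pm1\}^b$. For parameters $\gamma$, $h$ and $g\in[2\gamma,1]$, its means are
\begin{equation}\label{eq:hard}
\mu_\ba=\begin{cases}
\gamma\theta_j&\text{if }\ba[1]=\ba[2]=j,\\
\gamma z_l&\text{if }\ba[1]=\ba[2]=(x,l)\text{ and }\langle x,\theta\rangle\ge h,\\
g&\text{if all players choose the same label }(z,\iota),\ \iota\in[K],\\
0&\text{otherwise.}
\end{cases}
\end{equation}
Finding the top $K$ arms amounts to finding $z$. A centralized learner takes a faint sample of every probe and uses the observed signs as its key. Each player can build a valid key in the same way, but their keys differ in about half of the coordinates.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $M\ge2$, $1\le m\le M$, $K\le\sqrt A$, and $\min\{T,d,\log A\}\ge C\log^3(MT)$. There are a class $\cF$ with $1+\log_2|\cF|\le d$ and an integer
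\[
n=\tOm\bigl(mT\min\{\sqrt T,\ d,\ \sqrt{\log A}\}\bigr)
\]
with the following properties.
\begin{enumerate}
\item[(i)] An $m$-stream learner finds $S^\star$ in $T$ rounds with probability at least $0.99$ on every $\mu\in\cF$.
\item[(ii)] For every Problem~C protocol there is a $\mu\in\cF$ on which, with probability at least $0.99$, the first $n$ rounds pass without an arm of $S^\star$ being played and without player $1$ outputting $S^\star$.
\end{enumerate}
In particular, every $\delta$-correct protocol with $\delta\le1/2$ has $\E_\mu[\tau]\ge0.49\,n$ for some $\mu\in\cF$.
\end{theorem}

The proof shows that in $n$ rounds the two players can agree only on keys from a list of about $e^{O(n\gamma^2)}$ candidates, and that this list does not depend on $\theta$. Their samples can raise the correlation with $\theta$ of the best key on the list by about $n\gamma^2$. A valid key needs correlation above $\sqrt D$. With $D\approx T$ and $\gamma^{-2}\approx mT$, this forces $n\approx mT^{3/2}$.

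\subsection{The price of decentralization}

Theorems~\ref{thm:unified}(i) and~\ref{thm:lower} give the following.

\begin{corollary}[Worst-case price]\label{cor:price}
Let $M\ge2$, $1\le m\le M$ and $\min\{T,d\}\ge C\log^3(MT)$. Consider all classes, over all action sets, that have $d_T\le d$ and that an $m$-stream learner solves in $T$ rounds with error at most $1/4$. The largest number of rounds that a Problem~C team needs for the same error on such a class is
\[
\widetilde\Theta\bigl(mT\min\{\sqrt T,d\}\bigr).
\]
\end{corollary}

\begin{remark}[Both asymmetries are needed]
For $m=1$, the class \eqref{eq:hard} is solved in $O(T)$ rounds by two players in Problem~A or Problem~B. In Problem~A they build the same key. In Problem~B, player $2$ copies the key of player $1$.
\end{remark}

\begin{remark}[Structured tensors]
For any class of product or low-rank reward tensors, Theorem~\ref{thm:unified} transfers every centralized identification guarantee to Problem~C at a factor $\tO(M\log A)$. There is no need to know how the centralized algorithm uses the structure.
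\end{remark}

\section{Regret Minimization}
\label{sec:regret}

Let $R^{\mathrm A}_T$ and $R^{\mathrm C}_T$ be the minimax expected regrets over $\cF$ at horizon $T$ in Problems~A and~C. We use the square-loss form of the decision--estimation coefficient of \cite{foster},
\[
\dec_\lambda(\cF):=\sup_{\bar\mu\in[-1,1]^\cA}\ \min_{p}\ \sup_{\nu\in\cF}\ \E_{\ba\sim p}\Bigl[\max_{\bm b}\nu_{\bm b}-\nu_\ba-\lambda(\nu_\ba-\bar\mu_\ba)^2\Bigr],
\]
where $p$ ranges over distributions on $\cA$.

\begin{theorem}[The price for regret]\label{thm:regret}
For every class,
\begin{align}
R^{\mathrm C}_T&=\tO\Bigl(T^{1/3}R^{\mathrm A}_{\lceil T^{2/3}\rceil}+\sqrt T\Bigr),\label{eq:reg1}\\
R^{\mathrm C}_T&=\tO\Bigl(\inf_{\lambda>0}\bigl\{T\dec_\lambda(\cF)+\lambda d_T\bigr\}+\sqrt T\Bigr).\label{eq:reg2}
\end{align}
In particular, if $\alpha\in[\frac12,1]$ and $R^{\mathrm A}_t=\tO(t^\alpha)$ for all $t\le T$, then $R^{\mathrm C}_T=\tO(T^{(1+2\alpha)/3})$. Conversely, for every such $\alpha$, every $M\ge2$ and every $T\ge C\log^5(MT)$, some class satisfies this hypothesis and has $R^{\mathrm C}_T=\tOm(T^{(1+2\alpha)/3})$.
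\end{theorem}

\begin{corollary}[Linear structure]\label{cor:linear}
If $\cF$ lies in a linear space of dimension $q$, then $R^{\mathrm C}_T=\tO(q\sqrt T)$. This covers additive rewards ($q\le MA$) and pairwise interactions ($q\le M^2A^2$).
\end{corollary}

\paragraph{Discussion.}
A centralized $\sqrt T$ guarantee does not in general survive decentralization. By \eqref{eq:reg2}, it does survive whenever it follows from the decision--estimation bound. The reason is that this bound already pays $d_T$ for estimation, and at that price \texttt{Halving} supplies an estimator common to all players.

\section{Conclusions}

We studied a team with hidden actions and private rewards over an arbitrary reward class. The rewards themselves carry enough signal for the players to agree on estimates. This lets them reproduce the answer of any centralized learner at a price of $\tO(\min\{\sqrt T,d_T,M\log A\})$. The price is real when a learner must act on many faint observations at once. In the worst case, sample complexity $T$ becomes $\widetilde\Theta(T^{3/2})$ and regret $\sqrt T$ becomes $\widetilde\Theta(T^{2/3})$.

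\paragraph{Future work.}
We have not closed the gap between $\sqrt{\log A}$ and $M\log A$, and our lower bound makes essential use of only two players. We also do not know whether the logarithmic price extends to regret. \texttt{Multilevel} uses the centralized learner as a black box, but \texttt{Halving} enumerates a net and \texttt{Climb} relies on a minimax argument. Efficient versions of these two would be useful, as would protocols without a shared seed.

\appendix

\section{Related Works}\label{sec:related}

\paragraph{Information-asymmetric bandits.}
For finitely many unstructured arms, \cite{cjj} obtains nearly logarithmic regret under full asymmetry by exploring on a fixed schedule. Chang and Lu \cite{cl} obtain logarithmic regret when actions are visible. Recent papers treat top-$K$ identification \cite{xnc}, Lipschitz rewards \cite{pzc} and heavy tails \cite{feng}. The lower bounds in \cite{xnc} are those of a single learner, so they do not separate Problem~C from Problem~A. Our proofs use none of the results of these papers.

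\paragraph{Distributed exploration and implicit communication.}
Collaborative identification with explicit messages is studied in \cite{hillel,tzz}. In collision models, players signal by forcing each other's rewards to zero \cite{sic,hct}. We borrow the idea of signalling through rewards. In our setting, however, the effect of a deviation is unknown and may be arbitrarily weak.

\paragraph{Replicability and consensus.}
Our anchor is the randomized rounding of \cite{ilps}, which \cite{pzc} uses in Problem~C. Replicable algorithms cannot interact, and composing them adaptively has a quadratic cost \cite{repcomp}. The vote in \Cmp\ avoids this cost by interaction. Its use of a public random threshold follows Rabin's consensus protocol \cite{rabin}.

\paragraph{Noisy query complexity.}
Gavinsky et al.\ \cite{glss} observed that a string weakly correlated with the input is much cheaper to find with noisy queries than with exact ones, and they proved a matching square-root loss in composition. Ben-David and Blais \cite{bdb} used such a string as an address. The class \eqref{eq:hard} is built on their construction. Their lower bound does not apply to a team, whose players \emph{can} make noisy queries, so Theorem~\ref{thm:lower} needs a different argument. Ben-David and Blais also conjectured that, for Boolean functions, noisy queries save at most a logarithmic factor. Pednekar and Podder \cite{pp} recently reported a composition theorem up to logarithmic factors. Lemma~\ref{lem:coin}(a) is a real-valued statement of this kind, and we claim no priority for it. We give a self-contained proof because we also need the payoff (b).

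\paragraph{Other tools.}
\texttt{Multilevel} applies the debiasing method of Rhee and Glynn \cite{rg} to densities. \texttt{Halving} is a multiscale, subsampled form of the halving algorithm \cite{littlestone}. The Jensen step for payoff (b) is one iteration of the Blahut--Arimoto algorithm \cite{blahut}. The arm selection behind \eqref{eq:reg2} is the Estimation-to-Decisions rule of \cite{foster}, and Corollary~\ref{cor:linear} uses the rank argument of \cite{rvr}.

\section{Proofs}\label{apx:proofs}

\subsection{Proof of Lemma~\ref{lem:compare}}

By Lemma~\ref{lem:max}, with probability at least $1-\beta/2$, every partial sum of every player's noise within every block has absolute value at most $\eps L/100$. Call this event $G$.

Let $\xi_s$ be the distance between $\mu_\by$ and the average of $\mu_{\ba_t}$ over voting block $s$. On $G$, each $|\bar r^i-u^i|$ is within $0.02\eps$ of $\xi_s$. So the bits are unanimous after block $s$ whenever $|U_s-\xi_s|>0.02\eps$. The threshold $U_s$ is independent of everything up to the end of that block, so this inequality fails with conditional probability at most $0.04/0.3<1/2$. Hence, with probability at least $1-\beta$, the event $G$ holds and the bits are unanimous after some block. We work on this event.

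Let $S$ be the running sum of $\min\{\mu_\bx,\mu_\by\}-\mu_{\ba_t}$ within a block. Each player's guard sum is within $0.02\eps L$ of $S$. In a block that starts with unanimous bits, $S\le0$ as long as no guard has fired, so none fires. Thus all-zero bits give $\xi_s=0$ and remain zero. All-one bits give $\xi_s=|\mu_\bx-\mu_\by|$, and they remain one if this is at least $0.48\eps$.

In (i), put $z=(\mu_\bx-\mu_\by)/\eps$. In both parts we then have $|z^i-z|\le0.02$ for all $i$.

\emph{Case 1: $|\mu_\bx-\mu_\by|<0.48\eps$.} This occurs only in (i). All $z^i$ round to $0$, the bits stay zero, and everyone returns $0$. Only $\bx$ and $\by$ are played.

\emph{Case 2: $|\mu_\bx-\mu_\by|\ge0.48\eps$.} Unanimous bits never change, so the final bits are unanimous. If all $z^i$ round to the same integer, everyone returns it. Otherwise $|z-k_0-\frac12|\le0.02$ for some integer $k_0$, and everyone returns the member of $\{k_0,k_0+1\}$ with the agreed parity. Either way $|k-z|\le0.52$.

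It remains to bound the regret in Case 2. There $\Delta:=\max\{\Delta_\bx,\Delta_\by\}\ge0.48\eps$. Once $S>1.02\eps L$, all guards have fired and $S$ cannot increase. Hence $S\le1.02\eps L+2\le3\Delta L$, and the regret of the block is $\Delta L+S\le4\Delta L$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sim}}\label{apx:sim}

We show that in each ideal run the transcript is within total variation $0.01$ of the true one. The duration of either protocol depends only on the seed, and we stop at $100$ times its mean. This loses a further probability $0.01$, and passing from the ideal to the real run loses $0.02$.

\paragraph{Multilevel.}
Fix the anchor and a query $\bx$. Let $V_j$ have the law of the ideal $\Est(\bx,\eps_j)$. The corrections telescope:
\[
\E q=\E\varphi_{V_0}+\sum_{j=1}^J\bigl(\E\varphi_{V_j}-\E\varphi_{V_{j-1}}\bigr)=\E\varphi_{V_J}.
\]
To bound the negative part $q^-$, rescale so that $m=1$ and $\mu_\bx=0$. Then $|v|,|v'|,|v''|\le\kappa$ and $2^j|v'-v''|\le3\kappa$. By the mean value theorem,
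\[
2^j|\varphi_{v'}(y)-\varphi_{v''}(y)|\le3\kappa(|y|+\kappa)\,e^{2\kappa(|y|+\kappa)}\varphi_v(y).
\]
Since $0.6e^{0.4}<1$, we have $q(y)\ge0$ whenever $\kappa(|y|+\kappa)\le1/5$. Every other $y$ is at distance at least $1/(6\kappa)$ from $[-\kappa,\kappa]$. Integrating $\partial_u\varphi_u(y)=(y-u)\varphi_u(y)$ between $v''$ and $v'$ therefore gives
\[
\int q^-\le3\kappa\int_{|y|\ge1/(6\kappa)}|y|\varphi_0(y)\,dy\le e^{-1/(72\kappa^2)}\le10^{-3}/T.
\]
As $\int q=1$, the normalized positive part of $q$ is within $2\int q^-$ of $q$ in $L^1$. So each simulated observation is within total variation $10^{-3}/T$ of $\E\varphi_{V_J}$.

By convexity, $\mathrm{KL}(\E\varphi_{V_J}\|\varphi_{\mu_\bx})\le m\eps_J^2/2\le\kappa^2/(2T)$. The chain rule and Pinsker's inequality now bound the distance between transcripts by $10^{-3}+\kappa/2\le0.01$. One step has mean duration $\tO(m(1+\sum_{j\le J}2^{-j}4^j))=\tO(m\sqrt T)$, and the anchor takes $\tO(mT)$ rounds.

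\paragraph{Halving.}
Some member of $\mathcal N_T$ is within $\eps_J$ of $\mu$, and it is never deleted. After pruning at level $j$, all survivors satisfy $|\nu_\bx-\mu_\bx|\le3\eps_j$. In particular, the error $e_t=|\widehat\mu_{\bx_t}-\mu_{\bx_t}|$ at step $t$ is at most $3\eps_0$.

If $e_t>3\eps_J$, take $j\in[J]$ with $3\eps_j<e_t\le6\eps_j$. At least half of $V$ errs by $e_t$ or more at $\bx_t$, so pruning at level $j$ halves $V$. That level is picked with probability $4^{-j}\ge e_t^2/(36\eps_0^2)$. The set $V$ can be halved at most $d_T$ times, so
\begin{equation}\label{eq:halving}
\E\sum_{t\le T}e_t^2\le36\eps_0^2d_T+9T\eps_J^2 .
\end{equation}
The right side is at most $72\cdot10^{-6}/m$. The divergence between transcripts is thus at most $36\cdot10^{-6}$, and their distance is at most $0.01$. One step has mean duration $\tO((1+J)\eps_0^{-2})=\tO(md_T)$, and the anchor takes $\tO(mT)$ rounds. \hfill$\square$

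\subsection{Proof of Lemma~\ref{lem:coin}}

A deterministic coin learner is a decision tree of bounded depth whose leaves are labelled by probability vectors. These trees form a compact set on which the expected payoffs are continuous. By Sion's minimax theorem, it suffices to prove the claim on average over an arbitrary finitely supported prior $\pi_0$. We construct a potential on posteriors that measures what coin queries can achieve, and show that a Gaussian query barely increases it. Put $\eta=\xi/(2\log(N\Gamma))$.

\paragraph{Operators.}
Extend functions of the posterior to positive measures by $F(\lambda\pi)=\lambda F(\pi)$. This preserves convexity. The expected value of $F$ after a coin query at $\ba$ is
\[
\sQ_\ba F(\pi)=F\bigl(\pi(1+f_\ba)/2\bigr)+F\bigl(\pi(1-f_\ba)/2\bigr).
\]
Fix an arm $\bm b$, write $h=f_{\bm b}$, and define
\[
\partial^2F(\pi)=\tfrac{d^2}{dr^2}F(\pi(1+rh))\big|_{r=0},\qquad
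\sD F(\pi)=F(\pi(1+h))-F(\pi)-\tfrac{d}{dr}F(\pi(1+rh))\big|_{r=0}.
\]
Both operators commute with every $\sQ_\ba$. For convex $F$ we have $0\le\sD F\le2(\sQ_{\bm b}F-F)$. For a probability vector $\pi$, let $\tilde h=h-\E_\pi h$, $\omega=1+\E_\pi h\in[\frac12,\frac32]$ and $\psi(r)=F(\pi(1+r\tilde h))$. Homogeneity gives
\begin{equation}\label{eq:psi}
\partial^2F=\psi''(0),\qquad \sD F=\omega\bigl(\psi(1/\omega)-\psi(0)\bigr)-\psi'(0).
\end{equation}

\paragraph{Step 1: a smooth score.}
For each payoff we define a smooth convex function $\phi$ of the posterior, with values in $[0,1]$, such that
\begin{equation}\label{eq:score}
\eta\,\partial^2\phi\le9\,\sD\phi .
\end{equation}
For (a), take $\phi(\pi)=\|\E_\pi P_\mu\|_2^2$. The best payoff at $\pi$ is $\phi(\pi)-\E_\pi\|P_\mu\|_2^2$, and the second term has the same mean for every learner. Here $\psi$ is quadratic, so $\sD\phi=\partial^2\phi/(2\omega)$ and \eqref{eq:score} holds.

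For (b), take
\[
\phi(\pi)=\frac1{2\log\Gamma}\max_w\ \E_\pi\log\sum_\ba g_\mu(\ba)\,w_\ba^{1-\eta}.
\]
By H\"older's inequality, $\langle g_\mu,w\rangle\le\sum_\ba g_\mu(\ba)w_\ba^{1-\eta}\le(N\Gamma)^\eta\langle g_\mu,w\rangle$. So $2\phi\log\Gamma$ exceeds the best payoff at $\pi$ by between $0$ and $\xi/2$.

In checking \eqref{eq:score} we drop the normalizing constant. The objective is strictly concave in $w$ and has infinite inward slope at the boundary, so it has a unique interior maximizer $w$. Draw $\mu\sim\pi$, and then an arm $Z$ with $\PP(Z=\ba\mid\mu)\propto g_\mu(\ba)w_\ba^{1-\eta}$. Under the prior $\pi(1+r\tilde h)$, replacing $w$ by the vector proportional to $w_\ba e^{\delta_\ba}$ increases the objective by
\[
H(r,\delta)=\E\Bigl[(1+r\tilde h)\log\E\bigl(e^{(1-\eta)\delta_Z}\mid\mu\bigr)\Bigr]-(1-\eta)\log\sum_\ba w_\ba e^{\delta_\ba}.
\]
Stationarity at the origin says that $Z$ has law $w$. Put $\chi=\E[\E(\tilde h\mid Z)^2]$. The second-order Taylor polynomial of $H/(1-\eta)$ is
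\[
r\,\E[\tilde h\delta_Z]+\tfrac{1-\eta}2\E\Var(\delta_Z\mid\mu)-\tfrac12\Var\delta_Z
\ \le\ r\,\E[\tilde h\delta_Z]-\tfrac\eta2\Var\delta_Z\ \le\ \frac{r^2\chi}{2\eta}.
\]
The maximum is thus nondegenerate, and $\phi$ is smooth by the implicit function theorem. Since $\psi(r)-\psi(0)-r\psi'(0)=\max_\delta H(r,\delta)$, we get $\eta\,\partial^2\phi\le(1-\eta)\chi$.

In the other direction, take $r=1/\omega$ and $w'_\ba=w_\ba(1+r\,\E(\tilde h\mid Z=\ba))$, so that $w_\ba/3\le w'_\ba\le3w_\ba$. With $\delta=\log(w'/w)$, Jensen's inequality gives
\[
H(r,\delta)\ge(1-\eta)\,\mathrm{KL}(w'\|w)\ge(1-\eta)r^2\chi/6 .
\]
By \eqref{eq:psi}, $\sD\phi\ge(1-\eta)\chi/(6\omega)\ge(1-\eta)\chi/9$. This proves \eqref{eq:score}.

\paragraph{Step 2: the potential.}
On probability vectors define $V_0=0$ and
\[
V_{t+1}=\phi+\eta\log\Bigl(\frac1N\sum_\ba e^{\sQ_\ba V_t/\eta}\Bigr).
\]
Each $V_t$ is smooth and convex. The recursion is monotone and commutes with adding constants, and $V_1\le1$. Hence $V_{t+1}\le V_t+1$. Also $V_{t+1}\ge\sQ_\ba V_t-\eta\log N\ge\sQ_\ba V_t-1$. It follows that
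\begin{equation}\label{eq:voi}
0\le\sQ_\ba V_t-V_t\le2,\qquad 0\le\sD V_t\le4 .
\end{equation}
Let $\mathrm{OPT}_j(\pi)$ be the largest expected final score attainable from $\pi$ with $j$ coin queries. The second term of the recursion lies between $V_t$ and $\max_\ba\sQ_\ba V_t$, so induction gives
\begin{equation}\label{eq:sandwich}
k\phi\le V_k\le k\,\mathrm{OPT}_{k-1}.
\end{equation}

\paragraph{Step 3: the curvature does not grow with $t$.}
Let $\Psi(x)=64x-2x^2$, which is concave and has slope at least $48$ on $[0,4]$. We prove by induction that
\begin{equation}\label{eq:curv}
\eta\,\partial^2V_t\le\Psi(\sD V_t).
\end{equation}
This is trivial for $t=0$. Assume it for $t$, and put $F_\ba=\sQ_\ba V_t$ and $G=V_{t+1}-\phi$. Commutation and Jensen's inequality give $\eta\,\partial^2F_\ba\le\Psi(\sD F_\ba)$.

Fix $\pi$. In the rest of this step, $\E$ and $\Var$ refer to an arm $\ba$ drawn with probability proportional to $e^{F_\ba(\pi)/\eta}$. Let $\psi_\ba$ correspond to $F_\ba$ as in \eqref{eq:psi}, and let
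\[
X_\ba=\omega\bigl(\psi_\ba(1/\omega)-\psi_\ba(0)\bigr)=\psi_\ba'(0)+\sD F_\ba .
\]
By \eqref{eq:voi}, the $X_\ba$ lie in an interval of length $4\omega\le6$. From \eqref{eq:psi},
\begin{align*}
\eta\,\partial^2G&=\eta\,\E\,\partial^2F_\ba+\Var\psi'_\ba(0),\\
\sD G-\E\,\sD F_\ba&=\omega\eta\log\E\, e^{(X_\ba-\E X_\ba)/(\omega\eta)}\ \ge\ 6\log\E\, e^{(X_\ba-\E X_\ba)/6}\ \ge\ \tfrac1{24}\Var X_\ba .
\end{align*}
The last inequality uses $e^x\ge1+x+x^2/3$ on $[-1,1]$ and $\log(1+x)\ge3x/4$ on $[0,\frac13]$. We also have
\[
\Var\psi'_\ba(0)\le2\Var X_\ba+2\Var\sD F_\ba,\qquad
\E\Psi(\sD F_\ba)=\Psi(\E\,\sD F_\ba)-2\Var\sD F_\ba .
\]
The two terms in $\Var\sD F_\ba$ cancel, which leaves
\[
\eta\,\partial^2G\le\Psi(\E\,\sD F_\ba)+48(\sD G-\E\,\sD F_\ba)\le\Psi(\sD G).
\]
Here $0\le\E\,\sD F_\ba\le\sD G\le\sD V_{t+1}\le4$. Adding \eqref{eq:score} and using the slope of $\Psi$ once more proves \eqref{eq:curv} for $t+1$. In particular, $\partial^2V_t\le\Psi(4)/\eta=224/\eta$ for every arm $\bm b$.

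\paragraph{Step 4: conclusion.}
A Gaussian query at $\bm b$ gives the same posterior as observing a Brownian motion with drift $h$ for time $s$. During this observation the posterior satisfies $d\pi=\pi\tilde h\,dW$, where $W$ is the innovation Brownian motion. By It\^o's formula, the bounded process $V_k(\pi)$ has drift $\frac12\partial^2V_k\le112/\eta$. If $\pi_T$ is the final posterior of the Gaussian learner, \eqref{eq:sandwich} gives
\[
k\,\E\phi(\pi_T)\le\E V_k(\pi_T)\le V_k(\pi_0)+112\,Ts/\eta\le k\,\mathrm{OPT}_{k-1}(\pi_0)+112\,Ts/\eta .
\]
Take $k=\lceil448\,Ts\log\Gamma/(\eta\xi)\rceil$. The loss in score is at most $\xi/(4\log\Gamma)$, so the loss in payoff is at most $\xi$ in both cases. The number $k-1$ of coin queries is within the stated bound. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:logN}}\label{apx:logN}

Set $\Gamma=10^5mT$ and $\xi=10^{-5}/J$, where $J\ge3$ is the least integer for which
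\begin{equation}\label{eq:budget}
3600\,\xi^{-3}mT\gamma^2\log(N\Gamma)\log\Gamma
\end{equation}
is less than $1$ at $\gamma=2^{3-J}$. Then $J=O(\log(MT))$ and $4^J=\tO(mT\log N)$. We analyze the ideal run, in which $|\mu_\ba-c|\le3$ for all $\ba$.

\paragraph{The two learners.}
At scale $\gamma$, let $\mu^\gamma$ be $\mu$ clipped to $[c-\gamma,c+\gamma]$, and let $f=(\mu^\gamma-c)/(2\gamma)$. Running $\cB$ on $\mu^\gamma$ takes $T$ Gaussian queries of precision $4m\gamma^2$. For that run, put
\[
e_\mu(\ba)=(\mu_\ba-c)^2\,\mathbf 1\{|\mu_\ba-c|>\gamma\},\qquad \mathcal E=m\sum_{t\le T}e_\mu(\bx_t).
\]
Call $\mu$ \emph{quiet} at scale $\gamma$ if $\PP(\mathcal E>10^{-4})\le0.01$.

If $\mu$ is quiet, the output laws of $\cB$ on $\mu$ and on $\mu^\gamma$ are within total variation $0.015$. To see this, stop both runs just before the running value of $\mathcal E$ would exceed $10^{-4}$. The stopped runs have divergence at most $10^{-4}/2$, and hence distance at most $0.005$. The clipped run is stopped with probability at most $0.01$.

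The empirical law of $1/\xi$ runs on $\mu^\gamma$ estimates the clipped output law with mean squared error at most $\xi$. Lemma~\ref{lem:coin}(a) gives a coin learner with mean squared error at most $2\xi$ on all instances. This is the \emph{estimation learner}. Its error exceeds $0.08$ with probability at most $0.01/J$.

Next let $g_\mu=1+10^4mTe_\mu\le\Gamma$, and let $w$ be the empirical distribution of the arms pulled in one clipped run. Then $\langle g_\mu,w\rangle=1+10^4\mathcal E$. So $\E\log\langle g_\mu,w\rangle\ge0.01\log2$ whenever $\mu$ is not quiet. Lemma~\ref{lem:coin}(b) gives a coin learner with expected payoff at least $0.005$ on all such instances. This is the \emph{search learner}. Its payoff is at most $\log\Gamma$, so the payoff is at least $0.002$ with probability at least $0.003/\log\Gamma$. In that case
\begin{equation}\label{eq:energy}
\langle e_\mu,w\rangle\ge2\cdot10^{-7}/(mT).
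\end{equation}
Each learner makes at most \eqref{eq:budget} coin queries. In particular, neither makes any at the first scale.

\paragraph{Tests.}
A test at level $\gamma'$ fires if $|\mu_\ba-c|\ge\gamma'$. If it fires, then $|\mu_\ba-\mu_\by|\ge5\gamma'/8$. So no test fires at scale $4$. At every scale $\gamma$ after the first, the stored arm satisfies $|\mu_\bx-\mu_\by|\ge\gamma/4$.

\paragraph{Implementing a coin query.}
If the preceding test of $\ba$ does not fire, then $|\mu_\ba-c|<\gamma$ and $f_\ba=(\mu_\ba-c)/(2\gamma)$. Put $\eps=\gamma/2$. The team plays $\ba$ for $\tO(\eps^{-2})$ rounds, so that all averages $u^i$ are within $0.02\eps$ of $\mu_\ba$ except with probability $\beta$. It draws a public uniform sign $S$ and a public $U\sim\mathrm{Unif}[0,2)$. It then runs $\Cmp(\bx,\by,\eps)$ with the supplied numbers
\[
z^i=S(u^i-c)/\eps+U,\qquad\text{which approximate}\qquad z=S(\mu_\ba-c)/\eps+U.
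\]
By Lemma~\ref{lem:compare}(ii), except with probability $2\beta$ the result is a common $k$ with $|k-z|\le1$. In the ideal run we set $k=z$ otherwise.

The error $k-z$ is a function of $z\bmod2$, the differences $z^i-z$, and the randomness inside \Cmp. These are jointly independent of $S$, because $U$ is uniform and the noise is symmetric. Therefore
\[
Z:=S\eps(k-U)=\mu_\ba-c+S\eps(k-z)
\]
has mean exactly $\mu_\ba-c$, and $|Z|\le2\gamma$. A public sign with mean $Z/(2\gamma)$ is an exact coin query. Both learners are thus executed exactly until a test fires.

\paragraph{Correctness and duration.}
Suppose that $\mu$ is not quiet at the current scale. We have
\[
e_\mu(\ba)\le\sum_{\gamma'\in\{\gamma,2\gamma,\dots,4\}}4\gamma'^2\,\mathbf 1\{|\mu_\ba-c|>\gamma'\}.
\]
Under \eqref{eq:energy}, some $\gamma'$ therefore has $w\{\ba:|\mu_\ba-c|>\gamma'\}=\Omega(1/(JmT\gamma'^2))$. A test in line~4 then fires with probability at least $1/2$. The repetitions reduce the probability that no test fires to $0.01/J$.

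A union bound over the $J$ scales shows that, except with probability $0.02$, the ideal run ends at a quiet scale with error at most $0.08+0.015$. Passing to the real run loses a further $0.02$.

By \eqref{eq:budget}, there are $\tO(mT\gamma^2\log N)$ coin queries at scale $\gamma$, each lasting $\tO(\gamma^{-2})$ rounds. The tests in line~4 and the anchor take $\tO(mT+4^J)$ rounds. The total is $\tO(mT\log N)$, and every player pads or truncates its run to this deadline. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:unified}}

For any learner with horizon $T$ and finitely many outputs, there is a \emph{trial} of fixed duration $W=\tO(mT\Lambda_T)$ after which, with probability at least $0.9$, every player knows the output law to within $0.1$ in sup norm. If $\Lambda_T=\log N$, this is Theorem~\ref{thm:logN}. Otherwise, repeat the protocol of Theorem~\ref{thm:sim} $10^5$ times and take empirical frequencies. By Chebyshev's inequality, with probability at least $0.9$, at most a $0.06$ fraction of the couplings fail and the empirical law of the coupled runs is within $0.04$ of the truth.

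After a trial, each player votes for the set with the largest estimated probability, provided that this estimate exceeds $1/2$. In a successful trial nobody votes for a wrong set, and everybody votes for $S^\star$ if its true probability is at least $0.65$. By Hoeffding's inequality, more than half of $r$ trials succeed, except with probability $e^{-r/4}$. Taking majorities proves (i).

For (ii), stage $k=1,2,\dots$ runs $r_k=\lceil4(3k+\log(1/\delta))\rceil$ trials for $\cB$ truncated at $2^k$ rounds, with ``not stopped'' as an extra output. A player commits to a set that receives its vote in more than half of the trials of a stage. A majority of the trials of stage $k$ succeed, except with probability $\delta e^{-3k}$. Summing over $k$ gives $\delta$-correctness.

Let $k_0$ be the first $k$ with $2^k\ge10T$. For $k\ge k_0$, Markov's inequality shows that the truncated learner returns $S^\star$ with probability at least $0.65$. So all players have committed by the end of stage $k$, except with probability $e^{-3k}$. The stages up to $k_0$ take $\tO(mT\Lambda_{20T}\log(1/\delta))$ rounds. Stage $k$ lasts at most $m2^{3k/2}(k+\log M)^{O(1)}\log(1/\delta)$ rounds, up to a constant. The later stages therefore add only $\tO(m\log(1/\delta))$ in expectation. \hfill$\square$

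\subsection{Proof of Theorem~\ref{thm:lower}}\label{apx:lower}

\paragraph{Parameters.}
Let $p=\lceil\log_2(MT)\rceil$, $b=2p$ and $Q=2p^2$. Set
\begin{gather*}
D=\Bigl\lfloor\min\Bigl\{\frac T{3p},\frac{\log_2A}4\Bigr\}\Bigr\rfloor,\qquad
r=\Bigl\lfloor\frac T{3pD}\Bigr\rfloor,\qquad
\gamma^2=\frac{512\,Q}{mrD},\qquad u=\sqrt{2QD},\qquad h=4u,\\
B=\min\Bigl\{\sqrt D,\frac d{12p}\Bigr\},\qquad k=\lceil6B\rceil+2Q,\qquad n=\lfloor B/\gamma^2\rfloor .
\end{gather*}
The hypotheses give $D\ge2048Q$, so $\gamma\sqrt{mr}\le1/2$. Since $rD\ge T/(6p)$, the integer $n$ has the claimed size. The construction needs $D+b2^D+K2^b\le K4^D\le A$ actions, and we pad the action set to size $A$.

Let $\mathcal C$ be a $k$-wise independent distribution of uniform signs on $\{\pm1\}^D$ with support of size at most $(2D)^k$. For example, take one bit of each of $D$ values of a random polynomial of degree less than $k$ over the field with $2^{\lceil\log_2D\rceil}$ elements. Fix any $g\in[2\gamma,1]$. The class $\cF$ consists of the instances \eqref{eq:hard} with $\theta$ in the support of $\mathcal C$ and $z$ arbitrary. Then $1+\log_2|\cF|\le1+kp+b\le d$.

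\paragraph{The centralized learner.}
Pull each probe $r$ times, and let $x_j$ be the sign of the average. The products $x_j\theta_j$ are independent, with mean $2\Phi(\gamma\sqrt{mr})-1\ge\gamma\sqrt{mr}/2=2h/D$, where $\Phi$ is the normal distribution function. By Hoeffding's inequality, $\langle x,\theta\rangle<h$ has probability at most $e^{-16Q}$. Next pull each key $(x,l)$ for $rD$ rounds. The sign of the average differs from $z_l$ with probability at most $e^{-256Q}$. The total is $(b+1)rD\le T$ rounds, which proves (i).

\paragraph{Reduction to the probes.}
Draw $\theta\sim\mathcal C$ and an independent uniform $z$. By conditioning on the seed, we may assume that the protocol is deterministic. Consider the \emph{reduced instance}, in which only the first line of \eqref{eq:hard} gives nonzero means. With the same noise, the real and reduced runs coincide until players $1$ and $2$ play a common key with $\langle x,\theta\rangle\ge h$, or player $1$ plays a label containing $z$.

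The reduced run is independent of $z$. So the probability that player $1$ plays or outputs the right label within $n$ rounds is at most $(n+1)4^{-p}$. We show below that, in any fixed round of the reduced run, a common valid key is played with probability at most $2\cdot4^{-p}$. Since $n\le MT^{3/2}$, the total probability is at most $4n4^{-p}\le4/\sqrt T\le0.01$. Averaging over the seed and choosing the worst instance then gives (ii).

In the reduced run, players $1$ and $2$ are unaffected by the others. Let $Y^1,Y^2\in\mathbb R^n$ be their rewards, with law $\PP_\theta$. Let $\PP_0$ make all these rewards independent standard Gaussians. Put $f_t=\gamma\theta_j$ if both players choose probe $j$ in round $t$, and $f_t=0$ otherwise. For $\zeta\in\mathbb C$, define
\[
L_\theta(\zeta)=\exp\sum_{t\le n}\bigl(\zeta f_t(Y^1_t+Y^2_t)-\zeta^2f_t^2\bigr).
\]
Then $L_\theta(1)=d\PP_\theta/d\PP_0$, and $\E_0L_\theta(\zeta)=1$ for real $\zeta$. As $\sum_tf_t^2\le B$, it follows that
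\begin{equation}\label{eq:lr}
\E_0L_\theta(1)^2\le e^{2B},\qquad \E_0|L_\theta(\zeta)|\le e^{|\zeta|^2B}.
\end{equation}
Fix a round. Let $X^i$ be the string in the key that player $i$ plays in that round, if it plays a key. This is a function of $Y^i$ alone. Let $X$ be the common string if $X^1=X^2$, and let $X=0$ otherwise.

\paragraph{Step 1: few keys can be common.}
Let $\mathcal S=\{x:\PP_0(X^1=x)\ge e^{-2B-2Q}\}$. This set does not depend on $\theta$, and $|\mathcal S|\le e^{2B+2Q}$. The players are independent under $\PP_0$, so
\[
\PP_0(X\notin\mathcal S\cup\{0\})=\sum_{x\notin\mathcal S}\PP_0(X^1=x)\,\PP_0(X^2=x)\le e^{-2B-2Q}.
\]
By Cauchy--Schwarz and \eqref{eq:lr}, $\PP_\theta(X\notin\mathcal S\cup\{0\})\le e^{-Q}$ for every $\theta\in\{\pm1\}^D$.

\paragraph{Step 2: a common key is poorly correlated with $\theta$.}
In this step, let $\theta$ be uniform on the whole cube. Given both reward streams, its coordinates are independent, with means
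\[
\widehat\theta_j=\tanh\Bigl(\gamma\sum_{t:\ \text{both players probe }j}(Y^1_t+Y^2_t)\Bigr).
\]
For fixed $x$, the process $\langle x,\widehat\theta\rangle$ is a martingale in time, starting at $0$. When $j$ is probed, its increment is a $\gamma$-Lipschitz function of $Y^1_t+Y^2_t$. Given the past and $\theta_j$, this sum has law $N(2\gamma\theta_j,2)$. By Gaussian concentration, the increment is then subgaussian about its mean with variance proxy $2\gamma^2$. The two possible means differ by at most $4\gamma^2$, so by Hoeffding's lemma, averaging over $\theta_j$ adds at most $4\gamma^4\le\gamma^2$. After $n$ rounds, $\langle x,\widehat\theta\rangle$ thus has variance proxy at most $3B$.

Since $B\le\sqrt D$, $Q\ge12$ and $\sqrt D\ge18$, we have $u^2/(6B)\ge2B+3Q$. Therefore
\[
\PP\Bigl(\max_{x\in\mathcal S}|\langle x,\widehat\theta\rangle|\ge u\Bigr)\le2|\mathcal S|e^{-u^2/(6B)}\le2e^{-Q}.
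\]
Given the rewards, Hoeffding's inequality shows that $|\langle X,\theta-\widehat\theta\rangle|\ge u$ has probability at most $2e^{-u^2/(2D)}=2e^{-Q}$. With Step~1, this gives $\PP(|\langle X,\theta\rangle|\ge2u)\le5e^{-Q}$. As $D^{2p}\le2^Q$, the function
\[
F(\theta):=\E_\theta\langle X,\theta\rangle^{2p}=\E_0\bigl[L_\theta(1)\langle X,\theta\rangle^{2p}\bigr]
\]
has average at most $(2u)^{2p}+5$ over the cube.

\paragraph{Step 3: limited independence suffices.}
Expand $L_\theta(\zeta)=\sum_jc_j\zeta^j$. For fixed rewards, each $f_t$ is linear in $\theta$, so $c_j$ is a polynomial in $\theta$ of degree at most $j$. Cauchy's formula on the circle $|\zeta|=2$, together with \eqref{eq:lr}, gives $\E_0|c_j|\le e^{4B}2^{-j}$.

Dropping the terms with $j>k-2p$ therefore changes $F$ by at most $2^Qe^{4B}2^{2p-k}\le1$. What remains is a polynomial of degree at most $k$, which has the same average under $\mathcal C$ as over the cube. So $\E_{\theta\sim\mathcal C}F(\theta)\le(2u)^{2p}+7$. By Markov's inequality, $\PP(\langle X,\theta\rangle\ge4u)\le2\cdot4^{-p}$ when $\theta\sim\mathcal C$, as required. \hfill$\square$

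\subsection{Proof of Theorem~\ref{thm:regret}}

The simulations succeed only with constant probability, and they need a good reference arm. The next lemma handles both points.

\begin{lemma}\label{lem:boost}
Let $\rho_*\in[1/T,1]$ and $G\ge1/\rho_*$. Suppose that for each $\rho\in[\rho_*,1]$ there is a protocol $\Pi_\rho$ of fixed duration at most $G/\rho$, in which player $i$ receives $\by[i]$ and outputs $\bx[i]$. Suppose that whenever $\Delta_\by\le8\rho$, with probability at least $1/2$ its regret is at most $G$ and $\Delta_\bx\le\rho$. Then $R^{\mathrm C}_T=\tO(\rho_*T+G)$.
\end{lemma}

\begin{proof}
Start from any arm $\by$. For $\rho=1,\frac12,\frac14,\dots$, as long as $\rho\ge\rho_*$, run a phase that repeats the following $\lceil2\log_2T\rceil$ times.
\begin{enumerate}
\item Play $\by$ for $\tO(\rho^{-2})$ rounds, so that each player's average $u^i$ is within $\rho$ of $\mu_\by$.
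\item Run $\Pi_\rho$ with a guard. Put $E=G+G\sqrt{2\log(2MT^2)}$. A player whose running sum of $u^i-r^i_t$ exceeds $G+E$ plays $\by[i]$ for the rest of the run and outputs it.
\item For $\eps=1,\frac12,\dots,\rho$, compute $v=\eps\,\Cmp(\bx,\by,\eps)$, and stop early if $v<-\eps$. If the call at $\eps=\rho$ gives $v>\rho$, replace $\by$ by $\bx$.
\end{enumerate}
After the last phase, play $\by$ until the horizon. Give each call to \Cmp\ in item~3 and each concentration bound failure probability $T^{-2}$. There are $\tO(1)$ of them, so failures add $\tO(1)$ to the expected regret, and we may assume that none occurs. We show by induction that $\Delta_\by\le8\rho$ throughout phase $\rho$.

Item~2 lasts at most $G/\rho\le G^2$ rounds. By Lemma~\ref{lem:max}, each player's sum is within $E$ of the running sum $S$ of $\mu_\by-\mu_{\ba_t}$. All guards have fired once $S>G+2E$, so $S\le G+2E+2$. The regret of item~2 is thus at most $S+8G=\tO(G)$. Moreover, if the unguarded run has regret at most $G$, then $S\le G$ throughout and no guard fires. So, except with probability $T^{-2}$, some repetition yields $\Delta_\bx\le\rho$.

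Item~3 never replaces $\by$ by a worse arm. It does replace $\by$ when $\Delta_\bx\le\rho$ and $\Delta_\by>4\rho$. Hence $\Delta_\by\le4\rho$ at the end of the phase, which completes the induction. If item~3 reaches accuracy $\eps$, then $\mu_\bx\ge\mu_\by-4\eps$, so both gaps are at most $12\eps$. By Lemma~\ref{lem:compare}, that call has regret $\tO(1/\eps)$. Items~1 and~3 therefore cost $\tO(1/\rho)=\tO(G)$. The final arm has gap at most $8\rho_*$.
\end{proof}

\paragraph{Two simulated learners.}
We choose $n$, $R$ and $W$, and for every $n'\le n$ a simulation of $n'$ steps with reference arm $\by$. In each case, a step has mean duration $\tO(W)$, the anchor takes $\tO(n')$ rounds, and the ideal run satisfies
\begin{equation}\label{eq:traj}
\PP\Bigl(\sum_{t\le n'}\Delta_{\bx_t}\le10R\Bigr)\ge0.89 .
\end{equation}

For \eqref{eq:reg1}, take $n=\lceil T^{2/3}\rceil$, $R=R^{\mathrm A}_n+n^{1/4}$ and $W=\sqrt n$. Use \texttt{Multilevel} to simulate the first $n'$ steps of a $1$-stream learner whose regret at horizon $n$ is at most $R$. Markov's inequality and Appendix~\ref{apx:sim} give \eqref{eq:traj}.

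For \eqref{eq:reg2}, fix $\lambda>0$, and take $n=T$, $R=T\dec_\lambda(\cF)+72\lambda d_T+\sqrt T$ and $W=1$. Use \texttt{Halving} on $\mathcal N_T$ with $\eps_j=2^{-j}$ and $J=\lfloor\frac12\log_2n'\rfloor$. Omit its first line, since $e_t\le3\eps_0$ holds automatically. At each step, let $\bar\mu$ be the coordinatewise median of $V$, and draw $\bx_t$ publicly from the minimizing $p$ in the definition of $\dec_\lambda$. The argument for \eqref{eq:halving} gives $\E\sum_{t\le n'}e_t^2\le36d_T+36\le72d_T$. As $\dec_\lambda(\cF)\ge0$, we get $\E\sum_{t\le n'}\Delta_{\bx_t}\le R$, and \eqref{eq:traj} follows.

\paragraph{Upper bounds.}
Put $\rho_*=100R/n$. If $\rho_*>1$, the claimed bounds are trivial. Otherwise, let $\Pi_\rho$ simulate $n'=\lceil100R/\rho\rceil$ steps and output $\bx_t$ for a public uniform $t\le n'$. It is stopped at $100$ times its mean duration, which is $\tO(WR/\rho)$. On the event in \eqref{eq:traj}, the output has gap at most $\rho$, except with probability $0.1$.

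The duration $n_t$ of step $t$ is independent of $\bx_1,\dots,\bx_t$, so
\[
\E\sum_{t\le n'}n_t\Delta_{\bx_t}\,\mathbf 1\Bigl\{\sum_{s\le t}\Delta_{\bx_s}\le10R\Bigr\}=\tO(WR).
\]
This sum exceeds ten times its bound with probability at most $0.1$. By Lemma~\ref{lem:compare}, step $t$ has regret at most $4n_t(\Delta_{\bx_t}+\Delta_\by)$. Hence, when $\Delta_\by\le8\rho$, the run has regret $\tO(WR)$ and a good output, except with probability $0.11+0.1+0.1+0.03<1/2$. Lemma~\ref{lem:boost} with $G=\tO(WR)+1/\rho_*$ gives
\[
R^{\mathrm C}_T=\tO\bigl(TR/n+WR+n/R\bigr).
\]
The two choices of $(n,R,W)$ yield \eqref{eq:reg1} and \eqref{eq:reg2}.

\paragraph{Lower bound.}
Take the class of Appendix~\ref{apx:lower} with $m=K=1$, centralized horizon $T_0=\lceil T^{2/3}\rceil$, $d=T_0$ and $A=16^{T_0}$. Then $\gamma=\tO(T_0^{-1/2})$ and $n=\tOm(T)$. Choose $g=\max\{2\gamma,T_0^{\alpha-1}\}=\widetilde\Theta(T_0^{\alpha-1})$. All nonzero gaps lie in $[g/2,2g]$.

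A centralized learner repeats its identification procedure $O(\log T)$ times and then plays the majority answer, which is wrong with probability at most $1/T$. Its regret at any horizon $t\le T$ is $\tO(g\min\{t,T_0\})=\tO(t^\alpha)$. By Theorem~\ref{thm:lower}(ii),
\[
R^{\mathrm C}_T\ge0.99\cdot\tfrac g2\min\{n,T\}=\tOm\bigl(T^{(1+2\alpha)/3}\bigr).
\]
This completes the proof. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:linear}}

By the minimax theorem, it suffices to bound the objective defining $\dec_\lambda$ on average over a finitely supported prior on $\nu$. Let $\ba^\star$ be a best arm of $\nu$, and let $p$ be its law. The matrix
\[
H_{\ba\bm b}=\sqrt{p_\ba p_{\bm b}}\,\bigl(\E[\nu_\ba\mid\ba^\star=\bm b]-\E\nu_\ba\bigr)
\]
has rank at most $q$, and its trace is the expected gap of an independent $\ba\sim p$. Also $\|H\|_F^2\le v:=\E(\nu_\ba-\bar\mu_\ba)^2$. The objective is thus at most $\sqrt{qv}-\lambda v\le q/(4\lambda)$. Now take $\lambda=\sqrt T$ in \eqref{eq:reg2} and use $d_T=\tO(q)$. \hfill$\square$

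\end{document}
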